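# Short proofs for K-adaptability in two-stage stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the K-adaptable version of a two-stage stochastic program with $\ell$ scenarios, only $K\le \ell$ second-stage decisions may be prepared. Donnini, De Santis and Kurtz proved two theorems on this problem. The first bounds the loss against full adaptability. It assumes Lipschitz costs on a bounded set and a second-stage decision that is feasible in all scenarios at some optimal first-stage decision. The second states that their partition-based branch-and-bound method is finite and exact, provided its feasible subproblems are solved to optimality. We give simpler, self-contained proofs of both theorems at full strength. The bound follows from one expectation. Exactness follows by tracking one feasible solution through the search tree, which replaces the six propositions behind the original proof.

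**Key Words:** Two-stage stochastic programming, K-adaptability, Averaging, Branch-and-bound.

## 1 Introduction

A two-stage stochastic program allows a different reaction to every scenario. When reactions have to be approved or rehearsed beforehand, only a few of them can be kept available. The K-adaptability approach models this by fixing $K$ second-stage decisions together with the first-stage decision. Each scenario then uses the cheapest of them that is feasible for it. One would like to know how much this restriction costs and how to solve the restricted problem.

For $\ell$ scenarios and $1\le K\le\ell$, Donnini et al. (2025) address these questions with an additive approximation guarantee (their Theorem 1) and an exact branch-and-bound method called `PiM` (their Theorem 2). We reprove both theorems and keep their numbering. The theorems and the algorithm are theirs. Our proofs use no result from that paper or from the other works cited below.

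**Contributions**

- We prove the approximation guarantee by averaging, under the original assumptions of Lipschitz costs, a bounded second-stage set and a commonly feasible decision at an optimal first stage. The original proof is already short, so the saving is modest: sorting the probabilities and estimating their tail are no longer needed. An example shows that the bound is attained for every $K<\ell$.
- We prove that `PiM` is finite and exact, assuming as the original does that feasible node problems are solved to optimality. The saving here is larger. The original proof rests on six propositions, covering monotonicity of bounds, inheritance of infeasibility, refinement of partitions and safety of pruning. Ours checks one property of a node in two cases.

**Outline** Section 2 fixes the notation. Section 3 proves the approximation guarantee. Section 4 describes `PiM` and proves its correctness, and Section 5 concludes.

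### 1.1 Related Literature

Finite adaptability originates in robust optimization (Bertsimas and Caramanis 2010). In that setting, Subramanyam et al. (2020) developed a branch-and-bound method that assigns scenarios to policies, and `PiM` takes its symmetry-avoiding branching rule from them. Kurtz (2024) derived robust guarantees in terms of a Lipschitz constant and a diameter by sorting weights and merging the smallest ones. The original proof of Theorem 1 has the same pattern.

Stochastic K-adaptability without first-stage decisions, and its description by partitions of the scenarios, were studied by Buchheim and Pruente (2019) and Malaguti et al. (2022). More recently, Khir et al. (2026) decomposed the loss against full adaptability over groups of scenarios, and De Santis and Donnini (2026) proposed heuristics for the two-stage problem. Lutz et al. (2026) outline a correctness proof for a related partition search for Markov decision processes. Their stated algorithm branches to all $K$ sets and has no analogue of pruning rule (iii) below. We know of no proofs of the two theorems other than those of Donnini et al. (2025).

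Our two techniques are standard. Averaging over a random subset is the first moment method (Alon and Spencer 2016), and following a solution down the tree is a customary way to justify branch-and-bound. What we add is their application here, in particular an invariant that handles the restricted branching and all three pruning rules together.

## 2 Preliminaries

### 2.1 Problem Definitions

Let $S=\{1,\dots,\ell\}$ be the set of scenarios, with probabilities $p_s\ge 0$ summing to one. Let $X\subseteq\mathbb R^{n_x}$ and $Y\subseteq\mathbb R^{n_y}$ be bounded sets, possibly involving integrality constraints. A first-stage decision $x\in X$ has cost $f(x)$. In scenario $s$ it must be completed by a decision $y\in Y_s(x)\subseteq Y$, of cost $g_s(y)$. The functions $f$ and $g_s$ are real-valued and need not be linear or convex.

For $1\le k\le \ell$, the $k$-adaptability problem is

$$
\operatorname{opt}(k):=\inf_{x\in X,\ y^1,\dots,y^k\in Y}\ f(x)+\sum_{s\in S}p_s\min\big\{g_s(y): y\in Y_s(x)\cap\{y^1,\dots,y^k\}\big\}. \tag{$\mathrm P_k$}
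$$

A solution is feasible if all $\ell$ intersections are non-empty. The infimum runs over feasible solutions and is $+\infty$ if there are none.

### 2.2 Plan-Based Reformulation

**Definition 1.** *A* plan *is a tuple $z=(x,y_1,\dots,y_\ell)$ with $x\in X$ and $y_s\in Y_s(x)$ for all $s\in S$. Its cost is*

$$c(z):=f(x)+\sum_{s\in S}p_sg_s(y_s).$$

*It is a* $k$-plan *if $y_1,\dots,y_\ell$ take at most $k$ distinct values.*

A feasible solution of $(\mathrm P_k)$ gives a $k$-plan of the same cost: assign to each scenario its cheapest feasible $y^j$. Conversely, listing the values of a $k$-plan $z$, with repetitions if necessary, gives a feasible solution of objective value at most $c(z)$. Hence

$$\operatorname{opt}(k)=\inf\{c(z): z\text{ is a $k$-plan}\}, \tag{1}$$

and a $k$-plan of minimum cost gives an optimal solution of $(\mathrm P_k)$.

## 3 Approximation Guarantees

We write $\operatorname{diam}(Y):=\sup_{y,y'\in Y}\|y-y'\|<\infty$.

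**Theorem 1** (Donnini et al. 2025). *Suppose that each $g_s$ is $L_s$-Lipschitz on $Y$, and put $L:=\max_s L_s$. Suppose also that $(\mathrm P_\ell)$ has an optimal solution whose first-stage decision $x^*$ satisfies $\bigcap_{s\in S}Y_s(x^*)\ne\emptyset$. Then, for $k=1,\dots,\ell$,*

$$\operatorname{opt}(k)-\operatorname{opt}(\ell)\le\frac{\ell-k+1}{\ell}\,L\operatorname{diam}(Y).$$

*Proof.* Take a plan $(x^*,y_1^*,\dots,y_\ell^*)$ of cost $\operatorname{opt}(\ell)$ and a point $\bar y\in\bigcap_sY_s(x^*)$. Replace $y_s^*$ by $\bar y$ on a uniformly random set of $\ell-k+1$ scenarios. The result is always a $k$-plan, so by (1) its expected cost is at least $\operatorname{opt}(k)$. Each scenario is selected with probability $(\ell-k+1)/\ell$, and therefore

$$
\operatorname{opt}(k)-\operatorname{opt}(\ell)\le\frac{\ell-k+1}{\ell}\sum_{s\in S}p_s\big(g_s(\bar y)-g_s(y_s^*)\big)\le\frac{\ell-k+1}{\ell}\,L\operatorname{diam}(Y).\qquad\square
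$$

The idea of keeping $k-1$ optimal decisions and adding one common decision comes from the original proof. There the $k-1$ most likely scenarios keep their decisions, and the factor $(\ell-k+1)/\ell$ requires a separate estimate of the remaining probability. Here the factor is simply the chance of being selected.

Donnini et al. (2025, Example 1) show tightness up to a factor $2\sqrt2$, using uncertainty in the objective only. With uncertain constraints, equality can hold.

**Example 1.** Let $Y=\{e_0,\dots,e_\ell\}$ consist of the standard unit vectors of Euclidean $\mathbb R^{\ell+1}$. Put $X=\{0\}$, $f=0$, $p_s=1/\ell$, $Y_s(0)=\{e_0,e_s\}$ and $g_s(y)=(e_0-e_s)^\top y$. Then $L=\operatorname{diam}(Y)=\sqrt2$, and the optimal plan has $y_s=e_s$ for all $s$.

For $k<\ell$, a $k$-plan must use $e_0$. So at most $k-1$ scenarios keep their own vector, and this number can be reached. Each of the others adds $2/\ell$ to the cost, which gives

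$$\operatorname{opt}(k)-\operatorname{opt}(\ell)=\frac{2(\ell-k+1)}{\ell}=\frac{\ell-k+1}{\ell}\,L\operatorname{diam}(Y).$$

## 4 Exactness of the partition-based method

Fix $K$ with $1\le K\le\ell$. The additional assumptions of Theorem 1 are not used in this section. We first restate `PiM` (Donnini et al. 2025, Algorithm 3) in terms of plans.

### 4.1 Nodes and bounds

A node $N(\mathcal R,M,d)$ carries a tuple $\mathcal R=(R_1,\dots,R_K)$ of disjoint subsets of $S$. Exactly the first $M$ sets are non-empty, and together they contain $d$ scenarios. The other $\ell-d$ scenarios are *unassigned*.

A plan is *compatible* with $\mathcal R$ if $s\mapsto y_s$ is constant on each $R_j$. The *node problem* is

$$spip(\mathcal R):=\min\{c(z): z\text{ is a plan compatible with }\mathcal R\}. \tag{2}$$

This is the subpartition induced problem of Donnini et al., with the variable shared by the scenarios of $R_j$ written once for each of them. If $d=\ell$, every compatible plan is a $K$-plan.

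The method stores an incumbent plan and its cost $UB$. To *submit* a $K$-plan $z$ means to make it the incumbent, and to set $UB:=c(z)$, if $c(z)<UB$.

### 4.2 Pruning and branching rules

A node is pruned in each of the following cases:

(i) problem (2) is infeasible;

(ii) $spip(\mathcal R)>UB$;

(iii) $M+\ell-d<K$.

Branching on an unassigned scenario $s$ creates one child for each $j=1,\dots,\min\{M+1,K\}$. Child $j$ is obtained by adding $s$ to $R_j$. Thus $M+\ell-d$ drops by one in the children $j\le M$. It is unchanged in child $M+1$, which exists exactly when $M<K$.

### 4.3 Algorithm and correctness

**Algorithm 1** `PiM`

```
 1: UB := +∞;  List := { N((∅,…,∅), 0, 0) }
 2: while List ≠ ∅ do
 3:     remove any node N(R, M, d) from List
 4:     if (i), (ii) or (iii) holds then
 5:         discard the node
 6:     else if d = ℓ then
 7:         submit an optimal plan of (2)
 8:     else
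 9:         optionally submit a K-plan
10:         branch on any unassigned scenario; add the children to List
11:     end if
12: end while
13: return the incumbent, or "infeasible" if UB = +∞
```

In line 9, Donnini et al. try to derive a partition of $S$ from the solution of (2), and if they succeed they submit a best plan compatible with it. We allow any $K$-plan, since the choice does not matter for the proof.

The theorem below spells out two conditions that are implicit in the original statement. Donnini et al. work throughout with an optimal solution of each feasible node problem. They also need $K\le\ell$, which appears in their Proposition 8; for $K>\ell$, rule (iii) would discard the root.

**Theorem 2** (Donnini et al. 2025). *Let $1\le K\le\ell$, and suppose that each node problem is either solved to optimality or correctly found infeasible. Then Algorithm 1 terminates, whatever choices are made in lines 3, 9 and 10. If $(\mathrm P_K)$ is feasible, the returned plan gives an optimal solution of it. Otherwise the algorithm reports infeasibility.*

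*Proof.* The tree has depth at most $\ell$, each node has at most $K$ children, and each generated node is processed once. So the algorithm terminates. Let $U$ be the final value of $UB$. Only $K$-plans are submitted, so $U$ is either $+\infty$ or the cost of the returned $K$-plan. By Section 2.2, it remains to show that no $K$-plan costs less than $U$.

Suppose that $z=(x,y_1,\dots,y_\ell)$ is a $K$-plan with $c(z)<U$. Call a node *good* if $z$ is compatible with it and one of the following holds:

(a) $M+\ell-d=K$;

(b) $M+\ell-d>K$, and the values of $z$ on $R_1,\dots,R_M$ are pairwise distinct.

The root is good because $\ell\ge K$. Among the generated good nodes, take one with the largest $d$. When it is processed, compatibility gives

$$spip(\mathcal R)\le c(z)<U\le UB. \tag{3}$$

So rules (i) and (ii) do not apply, and (a) or (b) excludes rule (iii). Moreover $d<\ell$, since otherwise line 7 would give $U\le spip(\mathcal R)$. Hence the node is branched on some scenario $s$. There are two cases.

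- *Condition (b) holds and $y_s$ equals the value of $z$ on some $R_j$, $j\le M$.* In child $j$, the plan $z$ is still compatible and has the same $M$ distinct values on the sets. The integer $M+\ell-d$ has dropped by one, so it is at least $K$. This child is good.

- *Otherwise.* Then $M<K$. Indeed, under (a) we have $K-M=\ell-d\ge1$, and under (b) the vector $y_s$ is an $(M+1)$-st distinct value of the $K$-plan $z$. So child $M+1$ is generated. Its new set is $\{s\}$, so $z$ is still compatible. As $M+\ell-d$ is unchanged, the child satisfies the same condition, (a) or (b), as its parent. This child is good.

In both cases a deeper good node is generated, a contradiction. $\square$

The original proof compares the problems at different nodes (Propositions 1–3 of Donnini et al.). It then refines an optimal partition into exactly $K$ non-empty sets (Propositions 4 and 8) and shows that this partition survives pruning (Proposition 5). The proof above needs no comparison between node problems, because the single plan $z$ gives (3) at every good node. It needs no refinement result either, because once (a) holds, the branching itself fills the remaining sets with singletons.

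**Remark 1.** The same proof covers two modifications. Since (3) is strict, rule (ii) may be replaced by $spip(\mathcal R)\ge UB$. Furthermore, if $M+\ell-d=K$, every compatible plan is a $K$-plan, so such a node may be handled by line 7 without branching. In the proof, case (a) is then excluded in the same way as $d=\ell$. This is the shortcut behind the enhanced child generation rule of Donnini et al. (2025, Definition 4).

## 5 Conclusions

We reproved the two theorems of Donnini et al. (2025) under their original assumptions by working with plans that take few distinct values. The approximation guarantee is a bound on the expected cost of one random modification of an optimal plan. The partition-based method is exact because a $K$-plan cheaper than the final incumbent could always be followed one level further down a finite tree.
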